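# The Price of Accuracy in Multi-Agent MDP with Tree Dependence Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Li studied $n$ binary agents on a directed tree whose influence on one another decays at rate $\rho$. They found an $\varepsilon$-optimal local policy in time $O(n\,\varepsilon^{-5/\log_2(1/\rho)})$. We ask whether accuracy has to be this expensive. In the worst case it does: under the Exponential Time Hypothesis, their exponent is optimal up to an absolute constant, at every decay rate. For typical rewards it does not. When the rewards are slightly perturbed and the tree grows subexponentially, we find the exactly optimal local policy with high probability in expected time $n^{1+o(1)}$, however close $\rho$ is to $1$. The algorithm assumes noisy transitions and a trajectory form of the decay property. It rests on a deterministic method that computes a stationary marginal to accuracy $\varepsilon$ in time $\exp(O(\sqrt{\log(1/\varepsilon)}))$.

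## I. Introduction

In a networked Markov Decision Process (MDP), each agent has a small state, but the global state space is exponentially large. Qu and Li [1] considered agents on a directed tree, each acting on its own state alone. Their Locality-based Local Policy Search (LLPS) ignores everything beyond an agent's $k$-hop parent. If influence decays like $\rho^k$, this loses $O(\rho^k)$ reward per agent.

The cost of LLPS contains two exponentials. For each agent it tries about $4^k$ ancestor policies, and for each of them it spends time $O(8^k)$ on a stationary distribution. Accuracy $\varepsilon$ therefore costs $\varepsilon^{-5/\log_2(1/\rho)}$ per agent, which is about $\varepsilon^{-33}$ at $\rho=0.9$. Qu and Li describe this as a tradeoff between computation and accuracy. Yet on their random test instance, $k=3$ already gave the exact optimum. This leads to our question: *does the tradeoff belong to the problem, or only to the algorithm?*

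**Our Contributions.** The tradeoff belongs to the worst case.

- *Worst-case rewards (Theorem 8).* Under the Exponential Time Hypothesis (ETH), there is an absolute $c>0$ such that no algorithm achieves the exponent $c/\log_2(1/\rho)$. So no running time of the form $f(\rho)\,\mathrm{poly}(n/\varepsilon)$ is possible.
- *Evaluation (Proposition 5).* The factor $8^k$ can be replaced by $2^{O(\sqrt k)}$. We truncate by space-time area instead of depth, and we do not need weak interactions.
- *Perturbed rewards (Theorem 7).* The factor $4^k$ can be replaced by a polynomial in the size of a $k$-hop neighborhood. On trees of subexponential growth, the exact optimum then takes almost linear time. Section V shows that some growth restriction is necessary.

### A. Related Work

**Locality in multi-agent learning.** Later work extends decay properties to general graphs and to learning [2], [3]. It still truncates at a radius. General hardness results for decentralized control [4] do not address instances with decay.

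**Dynamic cavity methods.** Matrix-product messages give accurate marginals on trees in numerical experiments [5], [6]. We know of no earlier subpolynomial guarantee for these marginals. Such a guarantee is known for the free energy of quantum chains [7]. Lemma 2 is a directed analogue of the theorem that weak mixing implies strong mixing in the plane [8].

**Sparse cuts.** Counting small planar objects by inclusion–exclusion over sparse cuts is due to Zbarsky [9] and Nederlof [10]. A multiscale form is used for Ising series in [11]. Lemma 4 is a version of this technique, proved here for completeness.

**Random rewards.** Lemma 6 follows the isolation arguments of smoothed analysis [12], [13]. Correlation decay for decision networks with random rewards, without Markov dynamics, is studied in [14].

## II. Problem Formulation

**Model.** We use the model of [1]. Agent $i$ has a state $s_i\in\{0,1\}$ and an action $a_i\in\{0,1\}$. All agents update simultaneously and independently, agent $i$ according to $P_i(\cdot\mid s_i,u,a_i)$, where $u$ is its parent's state. A local policy $\zeta$ consists of maps $\zeta_i:\{0,1\}\to\{0,1\}$ from states to actions.

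**Reward.** Rewards $r_i(s,a)$ lie in $[-1,1]$. Dependence on the action is an extension noted in [1], and Theorem 8 does not use it. With $\pi_i(\cdot\,;\zeta)$ the stationary marginal of agent $i$, put
$$R_i(\zeta)=\sum_s\pi_i(s;\zeta)\,r_i(s,\zeta_i(s)),\qquad R=\sum_iR_i .$$
A policy is *$\varepsilon$-optimal* if $R(\zeta)\ge\max R-n\varepsilon$.

Call $(i,s)$ *active* if the action taken in state $s$ affects $P_i$. At an inactive pair the better-rewarded action is optimal, and our algorithm fixes it in advance. A policy is then a binary vector indexed by the active pairs.

**Assumptions.** A *segment* is a path of consecutive agents with fixed local policies. Its *input* is the state sequence of the parent of its top agent. Its *output* is the state sequence of its bottom agent. Fix $\eta\in(0,1)$, $C\ge1$ and $\rho\in(0,1)$.

- **A1.** For each $i$ there is a distribution $\nu_i$ with $P_i(\cdot\mid s,u,a)\ge\eta\,\nu_i(\cdot)$ for all $s,u,a$.
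- **A2.** For every segment of $k$ agents, every initial state and every $T\ge1$, changing the input changes the law of the output at times $1,\dots,T$ by at most $CT\rho^k$ in total variation.
- **A3.** $\pi_i(s;\zeta)\ge\eta$ for every active pair and every policy.

A1 and A3 hold if all transition probabilities are at least $\eta$.

In [1], an instance is *$(C,\rho)$-fast decaying* if replacing the $k$-hop parent by independent fair bits moves $\pi_i$ by at most $C\rho^k$ in $\ell_1$. A2 is a stronger, trajectory form of that property. The following is proved in Appendix A.

**Proposition 1.** *Assume A1. Then the stationary distribution is unique, and:*

*(a) Under A2 there are $C_1$ and $\rho_1<1$, depending only on $\eta,C,\rho$, such that the instance is $(C_1,\rho_1)$-fast decaying. Moreover, $\|\pi_i(\zeta)-\pi_i(\zeta')\|_1\le C_1\rho_1^k$ whenever $\zeta,\zeta'$ agree on $i$ and its $k$ nearest ancestors.*

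*(b) For a given policy, let $\mu_i$ and $\kappa_i$ be the largest changes in agent $i$'s probability of moving to $1$ caused by changing its own state and its parent's state, respectively. If always $\kappa_i\le\rho(1-\mu_i)$, then A2 holds with $C=1$, and the instance is $(2,\rho)$-fast decaying.*

Part (b) covers the instances of [1, Lemma 5] whose probabilities are at least $\eta$, since these have $\mu_i+\kappa_i\le1-2\eta$.

**Notation Conventions.** $N(k)$ is the largest number of agents within $k$ hops below any agent, itself included. In Section III, time counts arithmetic operations, and implied constants depend only on $\eta,C,\rho$, which the algorithm knows.

## III. Pruned Local Policy Search

**Overview.** Assume A1–A3. We define an approximation of $\pi_i$, bound its error, and show how to compute it quickly. We then use it in a dynamic program that discards almost all partial policies.

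### A. Definition of the Approximated Marginal

Fix $\zeta$ and $i$. Only the path from the root to $i$ matters. Starting at $i$, divide this path into segments of $L$ agents, the top one possibly shorter. Start all agents at $0$ and divide a long time horizon into blocks of $H=L^2$ steps. The constant $L$ is chosen below.

A *tile* is one segment during one block. The tiles form a grid, with a column for each segment and a row for each block. Each tile is a stochastic map with at most two incoming wires:

- a *state wire*, carrying the segment's state at the start of the block;
- a *word wire*, carrying its input at the block's times $0,\dots,H-1$.

The tile sends its final state to the next row, and its output at times $0,\dots,H-1$ to the next column. Let $t^*$ be the last tile in the column of agent $i$.

To *cut* a wire is to discard what is sent and deliver zeros instead. For a set $B$ of wires, let $p(B)$ be the probability that agent $i$ ends in state $1$ when all wires outside $B$ are cut. Define
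$$W(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}p(B),\qquad Z_\ell=\sum_{|A|\le\ell}W(A).$$
By Möbius inversion, $\sum_AW(A)$ is the probability with no wire cut. It tends to $\pi_i(1;\zeta)$ as the horizon grows.

### B. Approximation Error

A2 controls only a segment's output. We need to control the output jointly with the internal state, which the next lemma does. Its proof is in Appendix B.

**Lemma 2.** *For every $\delta>0$ there is $L=L(\delta,\eta,C,\rho)$ such that the following hold in total variation, with $H=L^2$.*

*(a) For a segment of at most $L$ agents and any input, changing the initial state changes the law of the state at time $H$ by at most $\delta$.*

*(b) For a segment of $L$ agents and any initial state, changing the input only at times before $H$ changes the joint law of the output before time $2H$ and the state at time $2H$ by at most $\delta$.*

Fix $L$ for $\delta=2^{-32}$.

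**Lemma 3.** *For horizons of more than $\ell$ blocks, $Z_\ell$ depends only on the last $\ell+1$ rows and columns, and $|Z_\ell-\pi_i(1;\zeta)|\le2^{14-\ell}$.*

*Proof.* Call $A$ *connected* if each of its wires begins a directed path in $A$ to $t^*$. If some $e\in A$ does not, then cutting $e$ does not change $p(B)$ for any $B\subseteq A$, so $W(A)=0$. This gives the first claim.

A connected set of $m$ wires can be described by exploring backward from $t^*$ and recording two bits at each tile reached. So there are at most $4^{m+1}$ such sets.

Let $|A|=m$. Call a wire of $A$ *good* if it does not enter $t^*$ and is either

- a word wire, or
- a state wire entering a tile that has no outgoing word wire in $A$.

Let $g$ be the number of good wires. At most two wires enter $t^*$. Every other wire that is not good corresponds to a distinct word wire of $A$, and there are at most $g+1$ of those. Hence $m\le2g+3$.

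Choose a set $A'$ of at least $g/4\ge(m-3)/8$ good wires that enter distinct tiles, all in rows of the same parity. The *patch* of $e\in A'$ is the tile it enters. If $e$ is a word wire, we add the next tile of that column, when there is one. The patches are disjoint, and no other wire of $A'$ enters the patch of $e$.

Fix which wires of $A\setminus A'$ are cut. Process the tiles column by column, each column in time order. Then $p$ is obtained from a product of stochastic matrices acting on the values of the pending wires. Each patch is one factor, in which we discard the outputs on wires outside $A$.

Cutting $e\in A'$ changes only the factor of its patch, and changes each of its output laws by at most $\delta$. For a state wire this is Lemma 2(a). For a word wire it is Lemma 2(b). If the patch has one tile, or its internal wire is cut, only the bound on the first output word is needed.

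The alternating sum over $A'$ replaces each patch factor by a difference of $\ell_1$ operator norm at most $2\delta$. Summing over the choices on $A\setminus A'$ gives
$$|W(A)|\le2^{m-|A'|}(2\delta)^{|A'|}\le2^{12}\,8^{-m}.$$
Finally, $\sum_{m>\ell}4^{m+1}2^{12}8^{-m}=2^{14-\ell}$. Let the horizon tend to infinity. ∎

### C. Computing the Approximated Marginal

The sum $Z_\ell$ has exponentially many terms, but they need not be listed. The next lemma is proved in Appendix C.

**Lemma 4.** *Consider a grid with at most $\ell+1$ vertices per side. Each edge takes one of at most $Q$ labels, one of which is blank. Each vertex has a weight that depends on its incident labels. For fixed $Q$, the sum of the product of the weights, over labelings with at most $\ell$ non-blank edges, can be computed in time $2^{O(\sqrt\ell)}$.*

**Proposition 5.** *Under A1 and A2, any $\pi_i(\zeta)$ can be computed deterministically to accuracy $\varepsilon$ in time $\exp(O(\sqrt{\log(1/\varepsilon)}))$.*

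*Proof.* A wire that is sent $y$ and delivers $u$ contributes the factor
$$\mathbf 1[u=y]=\mathbf 1[u=\mathbf 0]+\sum_{\sigma\ne\mathbf 0}\mathbf 1[y=\sigma]\big(\mathbf 1[u=\sigma]-\mathbf 1[u=\mathbf 0]\big).$$
Label the first term blank and the others by $\sigma$. The blank term is exactly a cut wire.

Each term is a function of $y$ times a function of $u$. So once all wires are labeled, the sum over wire values factorizes into one weight per tile. Now $p(B)$ is the total weight of the labelings that are blank outside $B$. Hence $W(A)$ is the total weight of those whose non-blank set is exactly $A$. Apply Lemmas 3 and 4 with $Q=2^H$. ∎

### D. Optimizing the Approximated Reward

From now on, the rewards $r_i(s,a)\in[-1,1]$ are independent, with densities at most $\phi$, where $\phi\ge1$. For example, they may be arbitrary values plus uniform noise of width $1/\phi$. The tree and the transitions remain arbitrary.

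**Lemma 6.** *Let $F(x)=g(x)+\sum_{j\in J}p_j(x)\,\xi_jx_j$ on $\{0,1\}^J$. Suppose $g$ and $p_j\ge p>0$ are deterministic, and the $\xi_j$ are independent with densities at most $\phi$. For $U\subseteq J$, let $\mathcal S$ be the set of restrictions to $U$ of the points with $F(x)\ge\max F-\Delta$. Then*
$$\mathbb E|\mathcal S|\le(1+2\phi\Delta/p)^{|U|}.$$

*Proof.* Say that $\mathcal S$ *shatters* $A\subseteq U$ if every pattern on $A$ occurs in $\mathcal S$. Pajor's lemma [15] states that $\mathcal S$ shatters at least $|\mathcal S|$ sets.

Fix $A$ and condition on the $\xi_j$ with $j\notin A$. Let $M_0$ be the maximum of $F$ over points that vanish on $A$. For $j\in A$, let $M_j$ be its maximum over points whose only $1$ in $A$ is at $j$. Then $M_0$ is constant, and $M_j$ is a function of $\xi_j$ alone that increases with slope at least $p$.

If $A$ is shattered, then $|M_j-M_0|\le\Delta$ for all $j\in A$. This confines each $\xi_j$ to a fixed interval of length $2\Delta/p$, which has probability at most $(2\phi\Delta/p)^{|A|}$. Sum over $A$. ∎

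**Approximated reward.** Put $C_2=C_1+1$. Let $k\ge1$ be least with $C_2\rho_1^k\le\min(\varepsilon,\eta)/2$.

To define $\tilde\pi_i(\zeta)$, give a fixed default policy to all ancestors more than $k$ hops above $i$, and apply Proposition 5 with $\ell_1$ accuracy $\rho_1^k$. The result does not depend on the rewards. Define $\tilde R_i$ from $\tilde\pi_i$ as $R_i$ is defined from $\pi_i$.

By Proposition 1(a), $\|\tilde\pi_i-\pi_i\|_1\le C_2\rho_1^k$. This has three consequences.

- Every maximizer of $\sum_i\tilde R_i$ is $\varepsilon$-optimal.
- $\tilde\pi_i(s;\zeta)\ge\eta/2$ at active pairs.
- Changing policies more than $j$ hops above $i$ changes $\tilde R_i$ by at most $3C_2\rho_1^j$, and not at all if $j\ge k$.

**Contexts.** Write $N=N(k)$. Let $j\ge1$ be least such that $\Delta:=3C_2N\rho_1^j$ satisfies $16\phi\Delta N\le\eta$. Then $4^j=O((\phi N)^{O(1)})$.

A *context* $\gamma$ of agent $v$ is a policy for all its ancestors. Its *short context* $\gamma_0$ is the restriction to the nearest $j$ of them, and $\bar\gamma_0$ is the default extension of $\gamma_0$. For a policy $\omega$ on the subtree of $v$, let $F_v(\gamma,\omega)$ be the sum of the $\tilde R_i$ over that subtree.

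Let $U_v$ consist of the agents of this subtree fewer than $k$ hops from $v$. Only their terms depend on $\gamma$. So
$$|F_v(\gamma,\omega)-F_v(\bar\gamma_0,\omega)|\le\Delta,\tag{1}$$
and the difference depends on $\omega$ only through its restriction to $U_v$.

> **Algorithm 1: Pruned Local Policy Search**
>
> For each agent $v$, children first, and each short context $\gamma_0$ of $v$:
> 1. Form all candidates $\omega$ that consist of a local policy $\zeta_v$ and, for each child, an entry of its list for the short context induced by $(\gamma_0,\zeta_v)$.
> 2. Score each candidate by $F_v(\bar\gamma_0,\omega)$. Discard those more than $2\Delta$ below the best.
> 3. Among candidates that agree on $U_v$, keep one of highest score. The survivors form the list $\mathcal L_v(\gamma_0)$.
>
> Output the best entry at the root.

**Correctness.** We claim that $\mathcal L_v(\gamma_0)$ contains a maximizer of $F_v(\gamma,\cdot)$ for every $\gamma$ extending $\gamma_0$. Given $\gamma$ and $\zeta_v$, the children's subtrees can be optimized separately. So by induction, step 1 produces such a maximizer. By (1) it survives step 2. Step 3 can replace it only by another maximizer, because the difference in (1) is the same for both candidates. At the root, the output therefore maximizes $\sum_i\tilde R_i$.

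**Time complexity.** Condition on all rewards except the $r_i(s,1)$ at active pairs. The best score in step 2 is the true maximum of $F_v(\bar\gamma_0,\cdot)$. So Lemma 6, with tolerance $2\Delta$ and $p=\eta/2$, bounds $|\mathcal L_v(\gamma_0)|$ by a random variable of mean at most $\exp(16\phi\Delta|U_v|/\eta)$.

For different children $w$ of an agent, these variables depend on disjoint sets of rewards, and $\sum_w|U_w|\le N$. Step 1 therefore forms at most $4e$ candidates in expectation.

Store each candidate as its score together with pointers to the children's entries. Its score follows from theirs by $O(N)$ calls to Proposition 5. Step 3 can be done with a trie. Combining these facts gives our main upper bound.

**Theorem 7.** *Assume A1–A3, and let the rewards be independent with densities at most $\phi$. Algorithm 1 always returns an $\varepsilon$-optimal policy. With $k=O(\log(1/\varepsilon))$, its expected running time is*
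$$n\cdot(\phi N(k))^{O(1)}\cdot\exp\big(O(\sqrt{\log(1/\varepsilon)})\big).$$
*The output is exactly optimal with probability $1-O(\phi n^2\varepsilon)$.*

*Proof.* Only the last claim remains. Apply Lemma 6 to $R$, with $U$ the set of all active pairs, tolerance $n\varepsilon$ and $p=\eta$. The expected number of $\varepsilon$-optimal policies is at most $\exp(4\phi n^2\varepsilon/\eta)$. There is always at least one, so there is a second with probability $O(\phi n^2\varepsilon)$. ∎

## IV. Worst-Case Rewards

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [16]: for some $c_0>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{c_0m})$.

**Theorem 8.** *Assume ETH. There is an absolute constant $c>0$ such that, for every rational $\rho\in(0,1)$, no algorithm finds an $\varepsilon$-optimal local policy for all $(2,\rho)$-fast decaying instances in time*
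$$\mathrm{poly}(\text{input length})\cdot\varepsilon^{-c/\log_2(1/\rho)}.$$
*This remains true if the rewards depend only on states and A1–A3 hold with $C=1$ and $\eta=1-\rho$.*

The difficult case is $\rho$ near $1$. A marginal known to accuracy $\varepsilon$ holds only $\log(1/\varepsilon)$ bits, and we must pass many times that amount through a single binary agent. We do so by storing many numbers in its autocorrelation function.

### A. Two Lemmas

The first lemma rewrites satisfiability in terms of a few numbers of moderate length. The second shows that rewards can measure temporal correlations. They are proved in Appendices D and E.

**Lemma 9.** *Given a 3-CNF formula with $m$ clauses and an integer $1\le p\le m$, one can construct in polynomial time:*

- *$O(m)$ binary unknowns $x_i$, with positive integer weights $w_i\le2^{O(p)}$;*
- *a partition of them into $K=O((m/p)^2)$ groups $G_g$, with sums $X_g=\sum_{i\in G_g}w_ix_i$;*
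- *$O(m/p)$ equations $\sum_{g\in I_e}X_g=T_e$, with integers $0\le T_e\le2^{O(p)}$.*

*The equations are solvable if and only if the formula is satisfiable. All implied constants are absolute.*

**Lemma 10.** *Fix lags $0\le t_1<\dots<t_r$ and an integer $\gamma\ge1$. For large $\ell$, one can attach below any agent a bounded number of paths of $r+1$ agents, called probes, with state rewards of size $O(2^\ell)$. Whatever the agent's stationary state process $u$, the probes' total average reward is*
$$\mathbb E\big[u(-t_1)\cdots u(-t_r)\big]+O(2^{-\gamma\ell}).$$
*The probes can be constructed in time polynomial in $\ell$. They have no active pairs, and their probabilities of moving to $1$ tend to $0$ as $\ell\to\infty$. The constants depend only on the lags and $\gamma$.*

### B. Proof of Theorem 8

Given a formula with $m$ clauses, put $\ell=\lceil m\log_2(1/\rho)\rceil$ and apply Lemma 9 with $p=\min(\ell,m)$. Then $K$ is bounded in terms of $\rho$.

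Below, $2^{O(\ell)}$ always has an *absolute* constant in the exponent, and $m$ is large in terms of $\rho$. This notation therefore absorbs polynomials in $m$ and quantities that depend only on $\rho$. We build an instance whose reward approximates
$$\Phi(x)=-\sum_e\Big(\sum_{g\in I_e}X_g-T_e\Big)^2 ,$$
which is $0$ at solutions and at most $-1$ elsewhere.

*Step 1: the line.* Put $\kappa=\rho^2$, $\mu=2^{-\lceil\ell/K\rceil}$ and $\tau=2^{-c_1\ell}$, where $c_1$ is a large absolute integer. Note that $\kappa^{-m}$ and $\mu^{-K}$ are $2^{O(\ell)}$.

For $g=1,\dots,K$ in turn, place on a line one *decision agent* for each unknown of $G_g$, followed by one *recorder*. Their transitions are
$$\text{decision: }P_i(1\mid s,u,a)=\kappa u+\theta_i\,a\,(1-s),\qquad\text{recorder: }P(1\mid s,u,a)=\kappa u+\mu s.$$
The root uses $u=0$. Here $\theta_i=\tau w_i\kappa^{-d_i}$, where $d_i$ counts the agents after $i$ in its group. Thus $\Theta:=\sum_i\theta_i=\tau2^{O(\ell)}$, and we may assume $\Theta\le\mu$. The policy matters only through $x_i=\zeta_i(0)$.

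Shift each agent's clock by its depth, so that its state $y(t)$ is drawn given $y(t-1)$ and its parent's state $u(t)$. We realize the updates by independent choices:

- every agent *copies* its parent with probability $\kappa$;
- a decision agent *negates* its previous state with probability $\theta_ix_i$;
- a recorder *keeps* its previous state with probability $\mu$;
- otherwise the agent moves to $0$.

*Step 2: the last agent's autocorrelations determine every $X_g$.* In stationarity, write $b=\mathbb E\,u(0)$ and $q_j=\mathbb E[u(0)u(-j)]$, $j\ge1$, for a parent. Write $b'$ and $q'_j$ for its child.

A decision agent has $b'=\kappa b+\theta_ix_i(1-b')$, and a recorder has $b'=\kappa b/(1-\mu)\le b$. So each mean is at most the sum of the $\theta_i$ up to that agent. At a decision agent it follows that
$$|b'-\kappa b-\theta_ix_i|\le\theta_i\Theta,\qquad|q'_j-\kappa^2q_j|\le2\theta_i\Theta.\tag{2}$$
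For the second bound, two copies contribute $\kappa^2q_j$. Any other way of producing two ones needs a negation at one time, and a negation or a parent in state $1$ at the other.

At a recorder, condition on $u$ and repeatedly replace the latest factor $y(t)$ by $\mu y(t-1)+\kappa u(t)$. Since $y^2=y$, this gives
$$q'=b'h+\kappa^2Jq,\qquad h_j=\mu^j,\qquad(Jq)_j=\sum_{s=0}^{j-1}\sum_{t\ge0}\mu^{s+t}q_{j-s+t}.\tag{3}$$
The operator $\kappa^2J$ has supremum norm at most $\kappa^2/(1-\mu)^2\le1$.

Let $b_g$ be the mean of recorder $g$, with $b_0=0$, and let $e_g$ be the number of agents below it on the line. From now on, $u$ and $q$ refer to the last recorder. Iterating (2) and (3) gives
$$q=\sum_{g=1}^K\kappa^{2e_g}\,b_g\,J^{K-g}h+O(\Theta^2),\tag{4}$$
$$\tau X_g=\frac{1-\mu}{\kappa}\,b_g-\kappa^{|G_g|}b_{g-1}+O(\Theta^2).\tag{5}$$

We now invert (4). If $f$ is a polynomial of degree $r$, then $J$ maps the sequence $\mu^jf(j)$ to
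$$\mu^j\sum_{j'=1}^j\sum_{t\ge0}\mu^{2t}f(j'+t).$$
The double sum is a polynomial in $j$ of degree exactly $r+1$. Hence $(J^rh)_j=\mu^jf_r(j)$, where $f_r$ has degree exactly $r$ for every $\mu\in[0,1/2]$. Its coefficients are rational functions of $\mu$, continuous on that interval.

The matrix $(f_r(j))_{1\le j\le K,\ 0\le r<K}$ is therefore invertible. By compactness, its inverse is bounded in terms of $K$. Solving (4) and substituting into (5) gives
$$X_g=\tau^{-1}\Lambda_g(q_1,\dots,q_K)\pm\tau\,2^{O(\ell)}.$$
The linear forms $\Lambda_g$ are computable in polynomial time and have coefficients of size $2^{O(\ell)}$. Neither implied constant depends on $c_1$.

Now fix $c_1$ large enough. Then for every policy, $\Phi(x)$ is within $1/10$ of one fixed quadratic polynomial in $q_1,\dots,q_K$, with coefficients of size $2^{O(\ell)}$.

*Step 3: products are four-point correlations.* The value $u(t)$ can be found by tracing the choices backward. A copy moves the trace to the parent at the same time. A keep or a negation moves it one step back in time. Any other choice stops it.

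Let $S$ be the number of steps back in time. The probabilities of such a step, summed over the agents, total at most $(K+1)\mu$. With $\lambda=1/(2(K+1)\mu)>1$,
$$\mathbb E\lambda^S\le(1-\lambda\mu)^{-K}\prod_i(1-\lambda\theta_i)^{-1}\le2.$$

Let $j,j'\le K<D$. If the traces of $u(0)$ and $u(-j)$ both have $S<D-K$, they use only choices made after time $-D$. Those choices are independent of $u(-D)$ and $u(-D-j')$. Hence
$$\big|\mathbb E[u(0)u(-j)u(-D)u(-D-j')]-q_jq_{j'}\big|\le4\lambda^{-(D-K)}.$$
For $D=(\gamma+2)K$ and large $m$, the right side is at most $2^{-\gamma\ell}$.

*Step 4: the rewards.* Let $\gamma$ be a large absolute integer. For each monomial $q_j$ or $q_jq_{j'}$ of Step 2, attach to the last recorder the probes of Lemma 10 for the matching correlation. Multiply their rewards by the monomial's coefficient. Give the agents of the line no reward.

Up to an additive constant, $R(\zeta)$ is now within $1/5$ of $\Phi(x)$ for every policy. The rewards have size $2^{O(\ell)}$, and $n=O(m)$. Rescale the rewards into $[-1,1]$.

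For a suitable $\varepsilon=2^{-O(\ell)}$, every $\varepsilon$-optimal policy then solves the equations whenever they are solvable. We can check directly whether it does. An algorithm as in the theorem would thus decide 3-SAT in time $\mathrm{poly}(m)\,2^{O(cm)}$, which contradicts ETH for a small absolute $c$.

*Step 5: the assumptions.* For large $m$, every agent moves to $1$ with probability at most $\rho$. This gives A1 with $\eta=1-\rho$ and $\nu_i$ concentrated at $0$. It also gives A3, since every active pair has $s=0$. Finally, $\kappa_i\le\rho^2$ and $\mu_i\to0$ uniformly, so Proposition 1(b) applies. ∎

## V. Case Studies

We compare three regimes for finding the *exact* optimum. Call a family of trees *thin* if $N(k)=e^{o(k)}$ uniformly. Lines and trees of polynomial growth are thin.

**Thin trees, perturbed rewards.** Take $\varepsilon=n^{-3}$ in Theorem 7, with $\phi$ fixed. The output is optimal with probability $1-O(1/n)$, and the expected time is $n^{1+o(1)}$. Under polynomial growth it is $n\exp(O(\sqrt{\log n}))$. The bound of [1] at this accuracy is $n^{1+15/\log_2(1/\rho)}$.

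**Thin trees, arbitrary rewards.** The instances of Section IV have $n=O(m)$ and $N(k)=O(k)$. Under ETH, solving them exactly takes time $2^{\Omega(n)}$. So the perturbation cannot be dropped.

**Arbitrary trees, perturbed rewards.** Halve the rewards of Section IV and replace each probe by $M$ copies. Add independent uniform noise on $[-1/2,1/2]$ to every $r_i(s,a)$.

An optimal policy gives each probe agent its better action in each state. With probability at least $0.99$, the noise collected in each state of each probe agent, averaged over its copies, is $1/6+O(M^{-1/2})$. The line contributes $O(m)$ in total.

So for all $x$ at once, $R/M$ equals the halved old objective plus a constant, up to $O(M^{-1/2}+m/M)$. For a suitable $M=2^{O(\ell)}$, the optimum still solves the formula. Under ETH for randomized algorithms, and for $\rho$ close to $1$, finding it takes time $n^{\Omega(1/\log(1/\rho))}$. So the growth restriction cannot be dropped either.

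## VI. Conclusion

For worst-case rewards, the accuracy exponent of LLPS has the right order at every decay rate. For perturbed rewards on thin trees, the cost of accuracy is subpolynomial, and the exact optimum takes almost linear time.

The upper bounds are asymptotic, and our constants are far too large for practical use. We do not know whether the single-time decay property of [1] can replace A2, or whether the square root in Proposition 5 is optimal.

## Appendix

### A. Proof of Proposition 1

By A1, each update can be realized so that, with probability $\eta$, the agent *resets* to a fresh sample of $\nu_i$. Run two copies of a segment of $w$ agents with the same input and the same randomness. After the top agent resets, it agrees in both copies forever. The next reset of the second agent does the same for that agent, and so on.

The copies therefore agree from a stopping time $T_w$ on, where $T_w$ is a sum of $w$ independent geometric variables of mean $1/\eta$. Applying this to the paths from the root gives convergence to a unique stationary distribution.

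(a) We may assume that $i$ has a $k$-hop parent. Consider the segment of $k$ agents ending at $i$, and let $T=\lceil2k/\eta\rceil$. Each marginal being compared is a mixture, over initial states and inputs, of laws of this segment's output at time $T$. By A2 and a Chernoff bound, any two such laws are within
$$CT\rho^k+\Pr(T_k>T)\le CT\rho^k+e^{-k/4}$$
in total variation. This decays exponentially in $k$.

(b) Run two copies of a segment from the same state with different inputs. Drive each update by a common uniform variable. Let $d_j(t)$ be the probability that the $j$th agent disagrees at time $t$, with $d_0\le1$. Then
$$d_j(t+1)\le\mu_jd_j(t)+\kappa_jd_{j-1}(t),$$
so $d_j(t)\le\rho^j$ by induction. A union bound over times gives A2. Letting $t\to\infty$ gives $(2,\rho)$-fast decay. ∎

### B. Proof of Lemma 2

Part (a) follows from $\Pr(T_L>H)\le L/(\eta H)$. For (b) we construct a coupling.

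*Repairs.* Suppose two copies of a segment start in the same state and receive different inputs for $T$ steps. Put $a(T)=\lceil\log(2CT)/\log(1/\rho)\rceil$. By A2, the top $a(T)$ agents can be coupled so that their outputs agree through time $T$ with probability at least $1/2$.

If the outputs agree, run all lower agents identically. If not, repeat with the next $a(T)$ agents, conditionally on everything above them. Any incomplete last group is coupled arbitrarily. This *repair* uses at most $2a(T)$ agents in expectation, and no other agent disagrees during these $T$ steps.

Apply a repair to the first $H$ steps. At time $H$, the disagreements lie in a window of $w_1$ consecutive agents, with $\mathbb Ew_1=O(\log H)$. From then on the inputs agree, and we extend them by zeros after time $2H$.

*Rounds.* Given a window of size $w\ge1$, proceed as follows.

1. Take one step with common randomness. With probability at least $\eta^{w+1}$, the window and the agent below it all reset. In that case the copies have merged, and we set $w'=0$.
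2. Otherwise, add that agent to the window. Run the window and everything above it with common randomness for the time $T_{w+1}$ of Appendix A, after which these agents agree. Conditionally on this time and these trajectories, apply a repair to the agents below. The agents it uses form the next window, of size $w'$.

In each round, conditionally on the whole past, each copy is the correct chain run to a stopping time. By the strong Markov property, the rounds concatenate to a valid coupling.

Since $\mathbb ET_{w+1}=(w+1)/\eta$, Jensen's inequality gives $\mathbb Ew'=O(\log(w+1))$. So $\mathbb Ew'\le w/2+c$ for some constant $c$. Put $M=c\,\eta^{-4c-1}$ and $V(w)=w+M\mathbf 1[w>0]$. Then
$$\mathbb EV(w')\le w/2+c+M(1-\eta^{w+1})\le V(w)-w/4,$$
as one checks separately for $w\ge4c$ and $w<4c$. Summing over the rounds gives
$$\mathbb E\sum_rw_r\le4(\mathbb Ew_1+M)=O(\log H).$$

Disagreements stay within the top $2\sum_rw_r$ agents. The total duration of the rounds has mean at most $(3/\eta)\,\mathbb E\sum_rw_r$. By Markov's inequality, with probability $1-O((\log L)/L)$ the bottom agent never disagrees and the copies merge by time $2H$. Take $L$ large. ∎

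### C. Proof of Lemma 4

Consider a rectangle of $a\times b$ vertices, $a\ge b$, with fixed labels on the edges leaving it. We compute modulo $z^{\ell+1}$ its weighted sum $Z$, in which each non-blank internal edge carries a factor $z$. If $a\le4\sqrt\ell$, a transfer-matrix sweep does this in time $2^{O(\sqrt\ell)}$.

Otherwise, view the rectangle as $a$ columns. Let cut $j$ consist of the $b$ edges after column $j$, and let $I$ be the set of integers in $[a/4,3a/4]$. Call a labeling of a cut *light* if it has at most $4\ell/a$ non-blank edges. Since $|I|\ge a/4$, every labeling with at most $\ell$ non-blank edges is light on some cut in $I$.

Let $Z_{j'j}(\alpha,\beta)$ be the sum for the slab between cuts $j'$ and $j$, when these carry $\alpha$ and $\beta$. For $j\in I$ and light $\beta$, let $Y_j(\beta)$ be the weight of everything up to and including cut $j$, restricted to labelings in which $j$ is the first light cut of $I$ and carries $\beta$. Write $|\beta|$ for the number of non-blank edges of $\beta$. With all sums over light labelings,
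$$Y_j(\beta)=z^{|\beta|}\Big(Z_{0j}(\beta)-\sum_{j'\in I,\ j'<j}\sum_\alpha Y_{j'}(\alpha)Z_{j'j}(\alpha,\beta)\Big),$$
$$Z\equiv\sum_{j\in I}\sum_\beta Y_j(\beta)Z_{ja}(\beta)\pmod{z^{\ell+1}}.$$
Every slab here has at most $3a/4$ columns, and we compute it recursively.

For any $\theta\in(0,1]$, the number $n_a$ of light labelings is at most $\theta^{-4\ell/a}(1+Q\theta)^b$. Taking $\theta=\ell/(Qa^2)$ and writing $x=a/\sqrt\ell$,
$$\ln n_a\le\sqrt\ell\cdot\frac{4\ln Q+8\ln x+1}{x}.$$

A call makes at most $\mathrm{poly}(\ell)\,n_a^2$ further calls and operations. Along any branch, the longer side never increases, and it shrinks by a factor $3/4$ at least every two levels. So the depth is $O(\log\ell)$, and the values $\ln n_a$ along a branch sum to $O(\sqrt\ell)$. The total time is $\ell^{O(\log\ell)}2^{O(\sqrt\ell)}=2^{O(\sqrt\ell)}$. ∎

### D. Proof of Lemma 9

Replace the occurrences of each variable by new variables tied together by a cycle of implications. The formula still has size $O(m)$. Each variable now occurs twice with one sign and once with the other.

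Introduce an unknown for the truth value of each literal occurrence. A variable is assigned consistently exactly when $x+x'+2x''=2$, where $x''$ is its occurrence of minority sign. A clause holds exactly when its literals and two new slack unknowns can sum to $3$. Each unknown appears in one clause equation and at most one variable equation.

Split the equations of each kind into blocks of at most $p$. Merge each block into one equation with multipliers $1,8,\dots,8^{p-1}$. Nothing is lost, because all left sides lie between $0$ and $5$. There are $O(m/p)$ merged equations, each with at most $5p$ unknowns.

Let $w_i'$ and $w_i''$ be the coefficients of $x_i$ in its merged variable and clause equations, with $w_i'=0$ for slack unknowns. Let $B=2^{O(p)}$ be a power of two exceeding $5p\cdot8^p$, and put $w_i=w_i'+Bw_i''$. Group the unknowns according to the merged equations that contain them.

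Comparing digits in base $B$ gives two equivalences.

- A merged variable equation $\sum_{i\in I}w_i'x_i=t$ holds if and only if $\sum_{i\in I}w_ix_i+By=t+B(B-1)$ for some integer $0\le y<B$.
- A merged clause equation $\sum_{i\in I}w_i''x_i=t$ holds if and only if $\sum_{i\in I}w_ix_i+y=Bt+B-1$ for some integer $0\le y<B$.

Write each $y$ in binary with $O(p)$ new unknowns, which form a group of their own. This adds $O(m)$ unknowns in total. Every equation is now a sum of group sums. ∎

### E. Proof of Lemma 10

Use the shifted clocks of Section IV. A probe consists of $r$ agents with
$$P(1\mid s,v)=\alpha_js+\beta v,\qquad j=1,\dots,r,$$
followed by a leaf with $P(1\mid s,v)=v(\beta+\omega s)$. Here $v$ is the parent's state. Let $F(\alpha,\beta,\omega)$ be the stationary mean of the leaf.

Expand $F$ by repeatedly replacing an agent's latest factor by its conditional mean. The result is a power series with nonnegative coefficients. Its sum is a probability when all parameters equal $1/2$. So its coefficients of total degree $d$ sum to at most $2^d$, whatever the law of $u$.

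At the leaf, the expansion gives
$$F=\beta\sum_{j\ge0}\omega^j\,\mathbb E[v(0)v(-1)\cdots v(-j)].$$
The coefficient of $\omega^{r-1}$ thus starts with $r$ factors, at lags $0,\dots,r-1$.

At agent $j$, each factor moves back in time with weight $\alpha_j$ per step. It either passes to the parent with weight $\beta$, or reaches the next factor and merges with it. The terms of degree $r^2+1$ in $\beta$ are exactly those with no merger anywhere. In such a term, each agent replaces lags $s_1<\dots<s_r$ by lags $s_l'$ with $s_l\le s_l'<s_{l+1}$, where $s_{r+1}=\infty$.

Encode the lags by the partition $\lambda$ with $\lambda_{r+1-l}=s_l-l+1$. The initial partition is empty, and each agent adds a horizontal strip. By the tableau definition of the Schur polynomials $S_\lambda$ [17],
$$[\omega^{r-1}\beta^{r^2+1}]\,F=\sum_\lambda S_\lambda(\alpha_1,\dots,\alpha_r)\ \mathbb E\prod_{l=1}^ru\big(-(\lambda_{r+1-l}+l-1)\big),$$
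where the sum is over partitions with at most $r$ parts. These polynomials are homogeneous and linearly independent [17]. So the desired correlation is a fixed rational combination of the Taylor coefficients of $F$ of one total degree $d$.

By polynomial interpolation, there are fixed nonnegative integer points $z_l$ and rational weights $\chi_l$ such that $\sum_l\chi_lP(z_l)$ equals this combination for every polynomial $P$ of degree below $(\gamma+1)d$. Hence, as $h\to0$,
$$h^{-d}\sum_l\chi_lF(hz_l)=\mathbb E\big[u(-t_1)\cdots u(-t_r)\big]+O(h^{\gamma d}),$$
uniformly in the law of $u$. Take $h=2^{-\lceil\ell/d\rceil}$. For each $l$, attach a probe with parameters $hz_l$, and give its leaf the reward $h^{-d}\chi_l$ in state $1$. All other probe rewards are zero. ∎
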